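# Size Thresholds for Cost-Optimal Decision Diagrams of Random 3-CNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Zong, Lehtonen and Rintanen construct read-once decision diagrams that evaluate a formula at minimum expected cost, and they observe exponential running times on random 3-CNF formulas. We prove that no algorithm that outputs the diagram can avoid this. Consider $n$ variables and $m=\lfloor rn\rfloor$ random clauses, with constant $r$ below the satisfiability threshold. Our bounds hold with high probability and need no complexity assumption.

For $r>1/6$, every diagram, and even every DNNF circuit, has size $2^{\Omega(n)}$. For $r<1/6$, diagrams of polynomial size exist. We then consider two models: the random costs and probabilities of Zong et al., and unit costs with the uniform distribution. In both, polynomial size suffices for $r<1/6$ to come within any fixed factor $1+\varepsilon$ of the optimal cost, yet exactly optimal diagrams have size $2^{\Omega(n)}$ for every $r>0$. In the first model, optimal diagrams need size $2^{\Omega(m^2/n)}$ as soon as $m=\omega(\sqrt n)$, while linear size suffices for $m=o(\sqrt n)$.

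## 1 Introduction

A strategy for evaluating a formula observes variables one at a time, paying for each, until the truth value is known. Minimizing the expected payment is the *Stochastic Boolean Function Evaluation* (SBFE) problem. In its off-line form, the whole strategy is stored as a decision diagram.

Zong, Lehtonen and Rintanen [2026] give a branch-and-bound algorithm for this form, together with a beam-search variant. On random 3-CNF formulas, the running time of the exact algorithm grows exponentially and peaks at clause-to-variable ratios of 1.2 to 1.5. They suggest stronger pruning bounds as a way forward. Their worst-case $\#\mathsf P$-hardness theorem does not say how much such improvements could achieve on random instances.

We address this question by bounding the size of the output. Let $r$ be the clause-to-variable ratio, or *density*, and let $r_{\rm sat}\ge3.52$ be the satisfiability threshold. With high probability, the smallest diagrams have the following sizes.

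| Density | Any diagram | Cost within $1+\varepsilon$ | Optimal cost |
|---|---|---|---|
| $0<r<1/6$ | polynomial | polynomial | $2^{\Theta(n)}$ |
| $1/6<r<r_{\rm sat}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

The second row holds for all costs and distributions, and it includes the densities 1.5 and 3 used by Zong et al. Their exact search and their beam search both visit every node of the diagram they select. Hence no pruning rule, heuristic or beam width makes either search subexponential there. The lower bound extends to DNNF circuits, so splitting formulas into independent parts does not help either.

The first row holds for the random costs and probabilities of Zong et al., and also for unit costs with the uniform distribution. It shows that exact optimality alone can force exponential size. With random costs, this effect begins at $n^{1/2+o(1)}$ clauses.

The results are asymptotic. They do not constrain arbitrary algorithms that only report the cost or only choose the next observation.

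Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats arbitrary diagrams, and Section 5 optimal and near-optimal ones.

## 2 Related Work

**Compilation of random formulas.** Coarfa et al. [2003] observed that an OBDD-based solver becomes exponential on random 3-CNF far below the satisfiability threshold. Gupta et al. [2020] studied compiled sizes experimentally for several languages. The closest theorem we know is due to de Colnet, Laarman and Lee [2026]: random 2-CNF formulas have polynomial OBDD size at densities below $1/2$, and exponential OBDD size between $1/2$ and $1$. We determine the corresponding threshold for 3-CNF. Our lower bound allows different variable orders on different paths, and more generally any DNNF.

**Rectangle covers.** Covering the models by product sets is a standard method for branching programs [Borodin et al., 1993] and for DNNF [Bova et al., 2016]. For monotone formulas of bounded degree and clause width, it gives bounds exponential in the treewidth [Amarilli et al., 2020]. Treewidth alone cannot suffice here, since dense random formulas have large treewidth and are equivalent to $\bot$. We use products with many factors and show that each is easily destroyed by further random constraints.

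**Sequential testing.** Greiner et al. [2006] show that depth-first evaluation is optimal for and-or trees of depth two, and can fail to be optimal at depth three. Allen et al. [2017] prove NP-hardness for monotone 2-DNF. Our bounds for optimal diagrams rest on the failure of depth-first evaluation, which forces a diagram to remember unfinished subformulas. The accounting in Lemma 8 borrows the retirement option used to define Gittins indices.

## 3 Problem Statement

Let $X$ be a set of $n$ variables. For a partial valuation $\sigma$, the *residual* $\phi|_\sigma$ is obtained from $\phi$ by substituting $\sigma$.

**Definition 1 (Decision diagram).** A *decision diagram* for $\phi$ is a rooted directed acyclic graph with leaves labeled $\top$ or $\bot$. Each inner node observes a variable and has one outgoing arc for each value. No path observes a variable twice, and every valuation leads to the value of $\phi$. The *size* is the number of nodes.

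If a path with valuation $\sigma$ reaches a node, the diagram below that node computes $\phi|_\sigma$. Paths with inequivalent residuals therefore end at different nodes.

**Definition 2 (Optimal diagram).** Each variable $x$ has a cost $c(x)>0$ and is independently true with probability $P(x)\in(0,1)$. A diagram is *optimal* if it minimizes the expected total cost of the observed variables.

Every path has positive probability. Hence, below each node, an optimal diagram is optimal for the residual. Some optimal diagram is a tree, and so has fewer than $2^{n+1}$ nodes.

**Definition 3 (Random instance).** The formula $\phi$ consists of $m$ independent clauses, each uniform among the clauses on three distinct variables.

- In the *benchmark model*, the $c(x)$ are uniform in $\{1,\dots,10\}$ and the $P(x)$ are uniform in $(0,1)$, all independently.
- In the *unit model*, $c(x)=1$ and $P(x)=1/2$.

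The benchmark model is that of Zong et al., without their rounding of probabilities. We write *whp* for "with probability tending to 1 as $n\to\infty$". Let $r_{\rm sat}$ be the supremum of the $r$ for which $m=\lfloor rn\rfloor$ clauses are satisfiable whp. It is known that $r_{\rm sat}\ge3.52$ [Kaporis et al., 2006]. Unless stated otherwise, $m=\lfloor rn\rfloor$ for a constant $r>0$.

*Components* and *cycles* refer to the graph joining each clause to its variables. The *degree* of a variable is the number of clauses containing it. *Distance* between clauses is measured in the graph where clauses sharing a variable are adjacent.

We need two routine lemmas. Lemma 1(d) is due to Schmidt-Pruzan and Shamir [1985], and the rest is proved in the Appendix.

**Lemma 1.**

(a) For every $\eta>0$ there is $\gamma>0$ such that whp the following holds for every set $W$ of at most $\gamma n$ variables. At most $(1+\eta)|W|$ clauses have two or more variables in $W$, and at most $(1+\eta)|W|/2$ have all three in $W$.

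(b) For every $\varepsilon>0$ there is $\beta>0$ such that whp every set of at most $\beta n$ variables meets fewer than $\varepsilon n$ clauses.

(c) For fixed $L$, whp only $o(n)$ clauses lie on cycles through at most $L$ clauses.

(d) If $r<1/6$, whp every component has $O(\log n)$ variables. If $r>1/6$, whp some component has $\Omega(n)$ variables.

**Lemma 2.** Let $H$ be a fixed connected acyclic 3-CNF formula with $h$ clauses. Impose any fixed condition of positive probability on the costs and probabilities of its variables. If $m=O(n)$ and $m^h/n^{h-1}\to\infty$, then whp $\Theta(m^h/n^{h-1})$ components of $\phi$ are copies of $H$ satisfying the condition.

## 4 Size of Decision Diagrams

A *DNNF* is a circuit of $\wedge$ and $\vee$ gates over literals in which the inputs of each $\wedge$ gate share no variables. Its size is its number of wires. A diagram of size $S$ gives a DNNF of size $O(S)$.

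**Theorem 1.** *If $r<1/6$, then whp $\phi$ has a decision diagram of polynomial size. If $1/6<r<r_{\rm sat}$, then whp every DNNF for $\phi$, and hence every decision diagram, has size $2^{\Omega(n)}$.*

For the upper bound, evaluate the components in turn, each by a complete decision tree whose true leaves are merged into the root of the next tree. The size is polynomial by Lemma 1(d). The rest of this section proves the lower bound.

### 4.1 Covering the Models by Boxes

Partition $X$ into parts of at most $\gamma n$ variables. A *$\gamma$-box* is a nonempty set of models of $\phi$ of the form $R_1\times\dots\times R_q$, where $R_i$ is a set of valuations of the $i$th part. Different boxes may use different partitions. Boxes have the following property.

> $(*)$ For every clause, there is a part such that the literals of the clause in that part form a subclause that is true throughout the box.

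Otherwise we could falsify the clause separately in each part and combine the pieces.

**Lemma 3.** Let $\gamma n\ge2$. If a satisfiable $\phi$ has a DNNF of size $S$, its models are covered by $(O(nS))^{2/\gamma}$ $\gamma$-boxes.

*Proof.* By standard transformations [Darwiche and Marquis, 2002], we may assume that the circuit has $O(nS)$ binary gates and no constants, that it mentions all of $X$, and that both inputs of each $\vee$ gate mention the same variables. Write $X_g$ for the variables below gate $g$.

A *proof tree* starts at the output and keeps both inputs of each $\wedge$ gate and one input of each $\vee$ gate. Its leaves contain one literal per variable. The models are exactly the valuations obtained in this way.

Cut a proof tree into pieces as follows. While more than $\gamma n$ leaves remain, descend from the root, always into a child with the most remaining leaves. Stop at the first gate with at most $\gamma n$ remaining leaves, and cut off what remains below it. Each cut removes more than $\gamma n/2$ leaves, so the sequence $g_1,g_2,\dots$ of cut gates has length at most $2/\gamma$. What is left at the root is the last piece.

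This sequence determines the variables of each piece, namely $X_{g_i}\setminus\bigcup_{j<i}X_{g_j}$ for the piece at $g_i$. It also determines how the pieces attach, since for $j<i$ the gate $g_j$ lies below $g_i$ exactly when $X_{g_j}\subseteq X_{g_i}$. Pieces taken from different proof trees with the same sequence therefore combine into a proof tree. Each sequence that occurs thus gives a box, and these boxes cover all models. ∎

It remains to find a constant $\gamma>0$ for which, whp, every cover by $\gamma$-boxes has $2^{\Omega(n)}$ members.

### 4.2 Densities above One

Let $1<r<r_{\rm sat}$, and take $\gamma$ from Lemma 1(a) with $\eta=(r-1)/2$. Consider any $\gamma$-box $R$. Summing over its parts shows that at most $(1+\eta)n$ clauses have two variables in a common part. So at least $\eta n/2$ clauses have their variables in three different parts.

By $(*)$, each of these clauses contains a variable that is constant on $R$. By Lemma 1(b), at least $\beta n$ variables are constant on $R$, where $\beta>0$ depends only on $r$.

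Fix a cover, choose $r'\in(r,r_{\rm sat})$, and add $m'=\lfloor r'n\rfloor-m$ new random clauses. A new clause is false throughout $R$ if it uses three of the constant variables with the wrong signs. For large $n$ this has probability at least $\beta^3/9$. Hence $R$ contains a model of the enlarged formula with probability at most $\exp(-\beta^3m'/9)$.

The enlarged formula is satisfiable whp. By Markov's inequality, whp $\phi$ is such that the conditional probability of satisfiability is at least $1/2$. Each model of the enlarged formula lies in some box of the cover. So the cover has at least
$$\tfrac12\exp(\beta^3m'/9)=2^{\Omega(n)}$$
members.

### 4.3 Densities between 1/6 and One

Now let $1/6<r\le1$. A box need no longer make many variables constant, but we show that it still shortens many clauses. A clause *crosses* a partition if it is not contained in one part. The next lemma is a hypergraph analogue of a result of Łuczak and McDiarmid [2001].

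**Lemma 4.** There are $\gamma,\delta>0$ such that whp every partition of $X$ into parts of size at most $\gamma n$ is crossed by at least $\delta n$ clauses.

*Proof.* A formula on $X$ with $t$ clauses and $\kappa$ components has *cycle rank* $2t-n+\kappa$. Adding a clause raises the rank by 0, 1 or 2. It raises it by 2 when the three variables already lie in one component.

Choose $r_0\in(1/6,r)$. By Lemma 1(d), the first $\lfloor r_0n\rfloor$ clauses whp create a component of linear size. Whp at least $\xi n$ of the other clauses fall inside it, for some constant $\xi>0$. Thus $\phi$ has rank at least $2\xi n$.

Put $\delta=\eta=\xi/4$ and take $\gamma$ from Lemma 1(a). Suppose that fewer than $\delta n$ clauses cross some partition. Deleting them leaves rank at least $3\xi n/2$, and leaves only components with at most $\gamma n$ variables.

A remaining component with $w$ variables has rank at most $\eta w+1$ by Lemma 1(a), and rank 0 if it is acyclic. At most $\eta n$ components have $w\ge1/\eta$. By Lemma 1(c), only $o(n)$ smaller components contain a cycle. The total rank is therefore at most $2\eta n+o(n)<3\xi n/2$, a contradiction. ∎

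A variable is *pure* in a set of clauses if it occurs there with exactly one sign. We need a robust form of the analysis of the pure literal rule [Broder et al., 1993; Molloy, 2005].

**Lemma 5.** For every $\alpha>0$ there is $\beta>0$ such that whp every set of at least $\alpha n$ clauses has more than $\beta n$ pure variables.

*Proof.* Peel $\phi$ in rounds, each time deleting all clauses that contain a currently pure variable. A clause survives $s+1$ rounds only if, for each of its literals, some clause with the opposite literal survives $s$ rounds.

The neighborhood of fixed depth $T$ around a clause converges in distribution to a tree in which each literal occurs in a Poisson$(3r/2)$ number of further clauses. Apply the survival condition to two literals of the root and to the two new literals of each descendant. The root survives $T$ rounds with probability at most $q_T+o(1)$, where
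$$q_0=1,\qquad q_{s+1}=\bigl(1-e^{-3rq_s/2}\bigr)^2 .$$
Since $1-e^{-y}\le 2y/(2+y)\le\sqrt{y/2}$ for $y\ge0$, we have $q_{s+1}\le3q_s/4$.

Choose $T$ with $(3/4)^T<\alpha/4$. The neighborhoods of two given clauses are asymptotically independent. By Chebyshev's inequality, whp fewer than $\alpha n/2$ clauses survive $T$ rounds.

Set $\varepsilon_T=\alpha/2$. For $s=T,\dots,1$, take $\beta_s$ from Lemma 1(b) for $\varepsilon_s$, and put $\varepsilon_{s-1}=\beta_s/6$. Let $\beta=\min_s\beta_s/2$.

Suppose that a clause set $G$ has at most $\beta n$ pure variables. Let $G_s$ consist of its clauses deleted in the first $s$ rounds. The variable that causes a clause of $G$ to be deleted in round $s$ is either pure in $G$ or occurs in $G_{s-1}$. So all clauses of $G_s$ meet a set of at most $\beta n+3|G_{s-1}|$ variables. Induction gives $|G_s|<\varepsilon_sn$, and hence $|G|<\alpha n$. ∎

**Lemma 6.** There is $\beta\in(0,1)$ such that whp the following holds. Let $\sigma$ assign at most $\beta n$ variables. Suppose that every clause not satisfied by $\sigma$ loses at most one literal, and that the resulting two-literal clauses are pairwise variable-disjoint. Then $\sigma$ extends to a model.

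*Proof.* Take $\gamma_0$ from Lemma 1(a) with $\eta=1/10$, and $\beta$ from Lemma 5 with $\alpha=\gamma_0/3$.

Suppose that $\phi|_\sigma$ has a minimal unsatisfiable subset $G$. Let it have $t\ge1$ clauses, $t_2$ of them of length two, and $w$ variables. By minimality, every variable of $G$ occurs with both signs, so $2w\le3t-t_2$. Disjointness gives $w\ge2t_2$, and hence $t_2\le3t/5$.

Consider the $t$ original clauses from which $G$ arises. All their pure variables are assigned by $\sigma$, so $t<\alpha n$ by Lemma 5. Their number of variables is at most
$$w+t_2\le(3t+t_2)/2\le9t/5<\gamma_0n.$$
Lemma 1(a) now gives $t\le\frac{11}{20}\cdot\frac95\,t<t$, a contradiction. ∎

We can now bound the size of a cover. Take $\gamma,\delta$ from Lemma 4 and $\beta$ from Lemma 6.

Call a clause *tame* if no clause within distance 6 of it contains a variable of degree above $\Delta$ or lies on a cycle through at most three clauses. At most $3m/\Delta$ variables have degree above $\Delta$. By Lemma 1(c) and repeated use of Lemma 1(b), we can choose a constant $\Delta$ such that whp at most $\delta n/2$ clauses are not tame. At most $K=(3\Delta)^7$ clauses lie within distance 6 of a tame clause.

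For this fixed $\phi$, draw a partial valuation $\sigma$ in three steps.

1. Mark each tame clause independently with probability $p=\beta/6$.
2. Keep a marked clause if no other marked clause lies within distance 3.
3. In each kept clause, make one uniformly chosen literal true and the other two false.

Kept clauses are at distance at least 4 from each other and lie on no cycle through at most three clauses. So every other clause contains at most one assigned variable, and the shortened clauses are pairwise disjoint. By Markov's inequality, $\sigma$ assigns at most $\beta n$ variables with probability at least $1/2$. In that case it extends to a model by Lemma 6.

Fix a $\gamma$-box $R$. At least $\delta n/2$ tame clauses cross its partition. Greedily select $\delta n/(2K)$ or more of them at pairwise distances above 6. By $(*)$, each selected clause $C$ has a proper subclause that is true throughout $R$. Choose a literal $\ell_C$ of $C$ outside this subclause.

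If $C$ is kept and $\ell_C$ is its true literal, then $\sigma$ has no extension in $R$. This event has probability at least $\theta=p(1-p)^K/3$. For different selected clauses these events are independent, because they depend on disjoint balls of radius 3.

Thus $\sigma$ extends into $R$ with probability at most $(1-\theta)^{\delta n/(2K)}$. It extends into some box of a cover with probability at least $1/2$. Every cover therefore has $2^{\Omega(n)}$ members, and Theorem 1 follows from Lemma 3. ∎

## 5 Size of Optimal Decision Diagrams

The small diagrams of Theorem 1 finish one component before starting another. We show that an optimal diagram must leave many components unfinished and remember their states.

### 5.1 Random Costs

**Theorem 2.** *Consider the benchmark model with $m=m(n)\le rn$, where $r<r_{\rm sat}$ is constant. If $m=o(\sqrt n)$, then whp some optimal diagram has at most $3m+2$ nodes. If $m=\omega(\sqrt n)$, then whp every optimal diagram has size $2^{\Omega(m^2/n)}$.*

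*Proof.* The expected number of intersecting pairs of clauses is $O(m^2/n)$. So for $m=o(\sqrt n)$, the clauses are whp variable-disjoint. For such formulas it is optimal to evaluate the clauses one at a time in a fixed order, with a fixed order of variables inside each [Greiner et al., 2006]. This takes $3m$ inner nodes.

For $m=\omega(\sqrt n)$, the formula is whp satisfiable. By Lemma 2, it whp has $t=\Theta(m^2/n)$ components
$$(x_i\vee a_i\vee b_i)\wedge(x_i\vee u_i\vee v_i)$$
in which $x_i,a_i,b_i$ have cost 1 and probability at most $0.3$, while $u_i,v_i$ have cost 10. Call $x_i\vee a_i\vee b_i$ an *urgent* clause.

An optimal diagram never observes a variable of cost 10 while an urgent clause has no observed true literal. If it did, we could first read the rest of that clause, at cost at most 3, and stop if the clause is false. This saves at least $10\cdot0.7^3>3$ in expectation.

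Fix a model of the other components. For each $S\subseteq\{1,\dots,t\}$, extend it as follows. Make all $u_i,v_i$ true. Set $(x_i,a_i,b_i)=(1,0,0)$ for $i\in S$, and $(x_i,a_i,b_i)=(0,1,1)$ otherwise.

Follow this model to the first node at which every urgent clause has an observed true literal. No $u_i$ or $v_i$ has been observed yet. The residual is satisfiable, and it depends on $u_i$ exactly when $i\notin S$. The $2^t$ nodes obtained in this way are therefore distinct. ∎

### 5.2 Unit Costs and the Uniform Distribution

Differences in cost are not needed for exponential size.

**Theorem 3.** *In the unit model, for every constant $0<r<r_{\rm sat}$, whp every optimal diagram has size $2^{\Omega(n)}$.*

A *star* consists of a *hub* variable $x$ and twelve *arms*. Each arm has four variables of its own and two clauses,
$$(\ell\vee y\vee z)\wedge(y\vee u\vee v).$$
The *hub literal* $\ell$ is $x$ in six arms and $\neg x$ in the other six. A star is connected and acyclic. By Lemma 2, whp $t=\Theta(n)$ components of $\phi$ are stars. We assume this, and that $\phi$ is satisfiable and $n$ is large.

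A star or arm is *untouched* if none of its own variables has been observed. Write $C(f)$ for the optimal expected cost of $f$, and put $\lambda=29/4$.

**Lemma 7.** Every 3-CNF formula $f$ has $C(f)\le24$. If $f$ contains at least $t/4-1$ untouched stars as components, then $C(f)\le\lambda$.

*Proof.* Reading an unsatisfied clause costs at most 3 and falsifies $f$ with probability at least $1/8$. Repeating this gives the first bound.

To *probe* a star, observe its hub. Then evaluate the six resulting two-literal clauses in turn, stopping if one is false. This falsifies $f$ with probability $\rho=1-(3/4)^6$, at expected cost $1+6\rho$. Probing the stars in turn gives
$$C(f)\le6+1/\rho+24(1-\rho)^{t/4-1}\le\lambda,$$
since $6+1/\rho<7.22$. ∎

**Lemma 8.** Suppose that a path in an optimal diagram has left at least $t/2$ stars untouched. Then its next observation is not in an untouched arm whose hub literal is unobserved or true.

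*Proof.* Let $f$ be the residual and $T$ the optimal strategy that the diagram follows from this point. Suppose that $T$ starts in such an arm, with variables $y,z,u,v$ and hub literal $\ell$.

Let $f'$ be $f$ without the clauses of this arm. We can evaluate $f$ by evaluating $f'$ and, if it is true, reading at most five more variables. The other untouched stars make $f'$ true with exponentially small probability. Hence
$$C(f)\le C(f')+o(1).\tag{1}$$

We now evaluate $f'$ by simulating $T$, answering its observations of $y,z,u,v$ by free coin flips. Two rules modify the simulation.

- If $y$ and $z$ have both been answered false, we observe the hub, unless it is already known.
- If a clause of the arm becomes known to be false, we abandon $T$ and finish $f'$ optimally.

If $T$ reaches a leaf without being abandoned, making the unobserved arm variables true satisfies both arm clauses. So the leaf gives the value of $f'$.

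By Lemma 7, finishing costs at most $\lambda$ in expectation if $T$ has made at most $t/4$ observations, and at most 24 otherwise. The latter case has probability at most $96/t$ by Markov's inequality.

In a full run of $T$, let $A$ count the observations of $y,z,u,v$ after the first one. Using brackets for indicators, put
$$W=[y,z\text{ observed false}]\,(1+\lambda[\ell\text{ false}])+\lambda\,[y,u,v\text{ observed false}].$$
The simulation shows that
$$C(f')\le C(f)-1+\mathbb E[W-A]+o(1).\tag{2}$$

To bound $\mathbb E[W-A]$, regard each summand of $W$ as a reward for one clause. Charge each observation counted by $A$ to its clause, splitting the unit price of $y$ equally between the two.

For one clause, condition on the result of the first observation and on all variables other than that clause's arm variables. If the first observation satisfied the clause, its net gain is at most 0. Otherwise, suppose that $j$ of its arm variables remain, with prices $a_1\le\dots\le a_j$, and that the reward is $w$. A strategy either reads all $j$ of them when all are false, or earns nothing. Its expected net gain is thus at most
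$$\max\Bigl(0,\ w2^{-j}-\sum_{i=1}^j a_i2^{1-i}\Bigr).$$

For the first clause this is 0 whenever $\ell$ is true, and $\ell$ is false with probability at most $1/2$. Averaging gives the following bounds.

| First observation | Clause $\ell\vee y\vee z$ | Clause $y\vee u\vee v$ |
|---|---|---|
| $y$ | $\frac14\bigl(\frac{\lambda+1}2-1\bigr)=\frac{25}{32}$ | $\frac12\bigl(\frac\lambda4-\frac32\bigr)=\frac5{32}$ |
| $z$ | $\frac14\bigl(\frac{\lambda+1}2-\frac12\bigr)=\frac{29}{32}$ | $0$, since $\frac\lambda8<\frac54$ |
| $u$ or $v$ | $\frac12\bigl(\frac{\lambda+1}4-1\bigr)=\frac{17}{32}$ | $\frac12\bigl(\frac\lambda4-1\bigr)=\frac{13}{32}$ |

Every row sums to at most $15/16$. So (2) gives $C(f')\le C(f)-1/16+o(1)$, contradicting (1). ∎

*Proof of Theorem 3.* Fix a model of the components other than the $t$ stars. In every arm, make $y$ true and $z,u,v$ false. Each of the $2^t$ valuations of the hubs completes this to a model of $\phi$.

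Follow such a model until $\lfloor t/2\rfloor$ hubs have been observed. By induction along the path, Lemma 8 shows that stars with unobserved hubs stay untouched, as do arms with true hub literals. In particular, the path cannot end earlier.

The residual is a satisfiable conjunction of functions on disjoint sets of variables: the untouched stars, the arms of the other stars, and the rest of the formula. It therefore determines each of these factors. It depends on a hub exactly when that hub is unobserved.

Now consider an arm of an observed hub. If its hub literal is true, its factor is $y\vee u\vee v$. If its hub literal is false, its factor is either $\top$ or implies $y\vee z$, and so differs from $y\vee u\vee v$.

The node reached thus determines which hubs were observed, and their values. At most $2^{t-\lfloor t/2\rfloor}$ of our models lead to any one such node, so there are at least $2^{\lfloor t/2\rfloor}$ nodes. ∎

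### 5.3 Near-Optimal Diagrams

Below density $1/6$, the lower bounds of this section require exact optimality.

**Theorem 4.** *Let $0<r<1/6$ and $\varepsilon>0$ be constants. In both models, whp some diagram of polynomial size has expected cost at most $1+\varepsilon$ times the optimum.*

*Proof.* By Lemma 2, whp $\Theta(n)$ components are single clauses that are false with probability at least $1/8$.

After any constant number of observations, we can finish as follows. First evaluate the untouched clauses of this kind, and then all other components in turn. By Lemma 1(d), this takes a diagram of polynomial size. Its expected cost is at most $30\cdot8+10n(7/8)^{\Omega(n)}\le241$.

In particular, the optimum is at most 241. An optimal strategy therefore makes more than $s$ observations with probability at most $241/s$. Follow it for $s=\lceil241^2/\varepsilon\rceil$ steps and, if it has not stopped, finish as above. This attaches at most $2^s$ diagrams of polynomial size and adds at most $\varepsilon$ to the expected cost. The optimum is at least 1, because $\phi$ is whp not constant. ∎

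## 6 Conclusion

We have shown that, below the satisfiability threshold, the size of decision diagrams for random 3-CNF formulas changes from polynomial to exponential at density $1/6$. In both cost models the same threshold governs near-optimal diagrams, whereas optimal diagrams are exponential at every positive density in this range. Better search can therefore at most reduce the base of the exponential growth that Zong et al. observed.

We have not determined that base, and our bounds do not locate the peak in their experiments. It also remains open whether the exponent $m^2/n$ in Theorem 2 is tight for $m=o(n)$.

## References

- S. R. Allen, L. Hellerstein, D. Kletenik and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 2017.
- A. Amarilli, F. Capelli, M. Monet and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 2020.
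- A. Borodin, A. Razborov and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 1993.
- S. Bova, F. Capelli, S. Mengel and F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.
- A. Broder, A. Frieze and E. Upfal. On the satisfiability and maximum satisfiability of random 3-CNF formulas. *SODA*, 1993.
- C. Coarfa, D. Demopoulos, A. San Miguel Aguirre, D. Subramanian and M. Vardi. Random 3-SAT: the plot thickens. *Constraints*, 2003.
- A. Darwiche and P. Marquis. A knowledge compilation map. *JAIR*, 2002.
- A. de Colnet, A. Laarman and J. H. Lee. The compilability thresholds of 2-CNF to OBDD. arXiv:2603.15463, 2026.
- R. Greiner, R. Hayward, M. Jankowska and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 2006.
- R. Gupta, S. Roy and K. S. Meel. Phase transition behavior in knowledge compilation. *CP*, 2020.
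- A. Kaporis, L. Kirousis and E. Lalas. The probabilistic analysis of a greedy satisfiability algorithm. *Random Structures & Algorithms*, 2006.
- T. Łuczak and C. McDiarmid. Bisecting sparse random graphs. *Random Structures & Algorithms*, 2001.
- M. Molloy. Cores in random hypergraphs and Boolean formulas. *Random Structures & Algorithms*, 2005.
- J. Schmidt-Pruzan and E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 1985.
- X. Zong, T. Lehtonen and J. Rintanen. Cost-optimal decision diagrams for stochastic Boolean function evaluation. arXiv:2606.24672, 2026.

## Appendix: Properties of Random Formulas

*Proof of Lemma 1(a).* Let $j\in\{2,3\}$ and $|W|=w$. A clause has at least $j$ variables in $W$ with probability at most $3(w/n)^j$. Let $t$ be the least integer above $(1+\eta)w/(j-1)$, so that $t\ge w/2$. For small $\gamma$, the probability that some set of size $w\le\gamma n$ has $t$ such clauses is at most
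$$\Bigl(\frac{en}w\Bigr)^w\Bigl(6er\,(w/n)^{j-1}\Bigr)^t\le\bigl(B\,(w/n)^\eta\bigr)^w,$$
where $B$ depends only on $r$ and $\eta$. Choose $\gamma$ with $B\gamma^\eta\le1/2$. Each term is then at most $2^{-w}$ and tends to 0 for fixed $w$, so the sum over $w$ is $o(1)$.

*Proof of Lemma 1(b).* A set of at most $\beta n$ variables meets a given clause with probability at most $3\beta$. For small $\beta$, it meets $\varepsilon n$ or more clauses with probability at most $(3er\beta/\varepsilon)^{\varepsilon n}\le4^{-n}$. There are at most $2^n$ sets.

*Proof of Lemma 1(c).* The expected number of cycles through $j$ clauses is at most $m^jn^j\bigl(6/(n(n-1))\bigr)^j=O(1)$. Apply Markov's inequality. ∎

*Proof of Lemma 2.* The formula $H$ has $2h+1$ variables, so there are $\Theta(m^hn^{2h+1})$ ways to place it on clause positions and variables. A placement occurs as a component and satisfies the condition with probability
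$$\Theta(n^{-3h})\,(1-O(1/n))^m=\Theta(n^{-3h}).$$
The expected number of copies is thus $\mu=\Theta(m^h/n^{h-1})$.

Two distinct copies can both be components only if they share no variable and no clause position. In that case their joint probability is $1+o(1)$ times the product of their probabilities. The variance is therefore at most $\mu+o(\mu^2)$, and Chebyshev's inequality completes the proof. ∎
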